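\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asp}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{Adversarially Robust Change Point Detection\\ without Knowing the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiple change point detection when each observation may be replaced, with probability at most $\eps$, by a draw from an arbitrary time-varying distribution. The method of Li and Yu (2021) for this model needs the noise level $\sigma$ and a window width matched to the unknown signal, and its error bound is proportional to that width. We show that neither input is needed. Our algorithm uses only the ranks of the data, the bound $\eps$ and a confidence level, and runs in $O(n\log^2 n)$ time. Given segments of logarithmic length, it counts mean changes of size $\kappa$ whenever $\eps<1/3$ and $\kappa/\sigma>\sqrt{8\eps/(1-3\eps)}$. For unknown $\sigma$ this boundary is exact. Further above the boundary, the algorithm attains the minimax localisation rate with no logarithmic factor. It also adapts to the noise distribution: for every change with a monotone likelihood ratio, nearly singular ones excepted, the spacing it needs at confidence $1-n^{-c}$ is optimal up to a constant for that particular change.
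\end{abstract}

\section{Introduction}

A change point method that is exposed to manipulated data has to survive three attacks: a real change can be masked, a false one can be planted, and an estimated location can be dragged away. Li and Yu \cite{liyu} modelled these attacks by Huber contamination whose contaminating distribution varies with time. Consider $n$ observations with contamination proportion at most $\eps$, noise variance at most $\sigma^2$, mean jumps at least $\kappa$ and spacings at least $L$. Their Theorem~1 states that a scan with window parameter $h$ finds all changes to within $2h$, with probability at least $1-n^{-c}$, provided that
\begin{equation}\label{eq:old}
\kappa/\sigma>C_\lambda\sqrt{\max\{\eps,\log(n)/h\}},\qquad h<L/8,
\end{equation}
for a large constant $C_\lambda$. A further condition forces $\eps<1/4$ and $h\gtrsim\log n$.

This guarantee asks a lot of the user. A valid $h$ depends on $L$ and $\kappa$, and the threshold depends on $\sigma$. The latter cannot be bounded from data, since a mass too small to be observed can change the variance arbitrarily. The guarantee also pays for the worst noise of variance $\sigma^2$, whatever the actual noise is. To see the size of this loss, take $\eps=0.01$. The results below show that the smallest detectable jump is about $0.29\sigma$ for the worst noise and about $0.051\sigma$ for Gaussian noise. We would like one method to reach both values, without being told $\sigma$ or which case it faces.

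We give such a method and prove three things about it.

$\bullet$ \textbf{The exact detection boundary.} With no knowledge of $\sigma$, $L$ or $\kappa$, it counts the changes when
\begin{equation}\label{eq:boundary}
\eps<1/3\quad\text{and}\quad \kappa/\sigma>\sqrt{8\eps/(1-3\eps)}
\end{equation}
and the segments have logarithmic length. If \eqref{eq:boundary} fails, no method that is valid for unknown $\sigma$ can do so, however long the segments are. We also determine how the necessary spacing diverges at the boundary.

$\bullet$ \textbf{Localisation without a window.} Further above the boundary, a jump of size $\kappa_k$ is located to within order $1+\sigma^2/\kappa_k^2$, with an exponential tail. This matches the order $\sigma^2/\kappa^2$ of the lower bound in \cite{liyu}, separately for each change.

$\bullet$ \textbf{Optimality for individual distributions.} Both results follow from Theorem~\ref{thm:main}, which assumes no moments and measures each change by a divergence between the distributions on its two sides. For monotone likelihood ratios, which include all shifts of log-concave densities, the same divergence gives a matching lower bound on the spacing. A variant covers piecewise monotone ratios, such as those of shifted Student distributions.

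\subsection{Related literature}

Two papers continue \cite{liyu} directly. Bhatt, Fang and Li \cite{bhatt} use a Catoni-type scan and allow dependent data, which we do not. They need a moment bound and a window, and their error bound is again the window width. Tang, Chen, Li and Yu \cite{tang} treat the online problem with one change. For $\eps<0.09$ they obtain delays that are minimax up to logarithms over sub-Weibull and finite-moment classes, with the class parameters as inputs. These papers locate the detection boundary only up to a constant, and their guarantees do not adapt to the scale or the tails.

Without contamination, the optimal rates for sub-Gaussian noise are given in \cite{verzelen}. Scale-free methods have been built from signs, quantiles, ranks and the Kolmogorov distance \cite{fryz,jula,peng,padilla}, but their null hypotheses do not allow an adversary to move the quantiles within a segment. The conformal sets of \cite{yuzhu} tolerate contamination that preserves exchangeability on each side of a change.

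Several of our ingredients are known. Clipped likelihood ratios and least favourable pairs are due to Huber \cite{huber}; see \cite{vpj} for the sample complexity when both distributions are given. The hypothesis that two samples are contaminated versions of one law is studied asymptotically in \cite{alvarez}. Isotonic regression of sample labels estimates a monotone likelihood ratio \cite{westling}, and restricting the range of an isotonic fit amounts to clipping it \cite{luss}. We aggregate local tests from short to long intervals as in \cite{pilliat,fryz}, and we use the offset symmetrisation of \cite{liang}. The extremal three-point pair in Lemma~\ref{lem:var} appears in Nishiyama's sharp bound on total variation distance \cite{nishiyama}.

\subsection{Problem setup}

\begin{asp}\label{asp:1}
The variables $Y_1,\dots,Y_n\in\R$, $n\ge3$, are independent, and $Y_i$ has law $(1-\eps_i)F_i+\eps_iH_i$, where $0\le\eps_i\le\eps<1/2$ and $H_i$ is arbitrary. There are integers $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$ such that $F_i\neq F_{i+1}$ exactly when $i\in\{\eta_1,\dots,\eta_K\}$.
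\end{asp}

\begin{asp}\label{asp:2}
Every $F_i$ has variance at most $\sigma^2$, where $\sigma>0$, and the means of $F_{\eta_k}$ and $F_{\eta_k+1}$ differ by $\kappa_k>0$.
\end{asp}

Together these give the model of Theorem~1 in \cite{liyu}. Our main theorem uses only Assumption~\ref{asp:1}. We write
\[
L_k=\min\{\eta_k-\eta_{k-1},\,\eta_{k+1}-\eta_k\},\qquad \beps=\eps/(1-\eps),
\]
as well as $F\phi=\int\phi\,dF$ and $\osc(\phi)=\sup\phi-\inf\phi$. Let $\cN(F)$ be the set of laws $P\ge(1-\eps)F$. This set is convex, the law of $Y_i$ belongs to $\cN(F_i)$, and
\begin{equation}\label{eq:osc}
|P\phi-Q\phi|\le\eps\osc(\phi)\qquad\text{for } P,Q\in\cN(F)\text{ and bounded }\phi .
\end{equation}

The bound $\eps$ is an input, and it has to be. An uncontaminated change from $F$ to $(1-\eps)F+\eps H$ produces the same data as a sequence with no change whose second part is contaminated.

\section{Phase Transition and Lower Bounds}\label{sec:lower}

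The ratio $\kappa/\sigma$ describes only the worst case, so we first introduce a finer signal-to-noise ratio. Its parameter $r$ is the part of the signal that is conceded to the adversary.

\begin{defn}\label{def:D}
For laws $F,G$ on $\R$ and $r\ge0$, let
\[
D_r(F,G)=\sup_\phi\frac{(G\phi-F\phi-r)^2}{\Var_F(\phi)+\Var_G(\phi)+G\phi-F\phi}.
\]
The supremum is over monotone $\phi:\R\to[0,1]$, of either direction, with $G\phi-F\phi>r$. It is zero if there is no such $\phi$.
\end{defn}

The quantity $D_r$ is symmetric in $F$ and $G$, non-increasing in $r$ and at most one. We say that $F$ and $G$, with densities $f$ and $g$ relative to $F+G$, have a \emph{monotone likelihood ratio} if $g/f\in[0,\infty]$ has a monotone version. Write $\delta_x$ for the point mass at $x$.

\begin{lemma}\label{lem:var}
Let $\kappa,\sigma>0$, $t=\kappa^2/(\kappa^2+4\sigma^2)$ and $a=\kappa/(2t)$. If $F$ and $G$ have variances at most $\sigma^2$ and means $\kappa$ apart, then
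\[
D_r(F,G)\ge(t-r)_+^2/(3t).
\]
The laws $F^*=(1-t)\delta_0+t\delta_{-a}$ and $G^*=(1-t)\delta_0+t\delta_a$ form such a pair. They have a monotone likelihood ratio, $\TV(F^*,G^*)=t$ and $D_r(F^*,G^*)\le(t-r)_+^2/t$.
\end{lemma}

For counting, the relevant value is $r=2\beps$. The adversary can spend $\eps$ on shrinking a real change, and it can spend $\eps$ on imitating the remainder when there is no change. In the next two lemmas, $F\ne G$ have a monotone likelihood ratio, $(1-\eps)\TV(F,G)<1$, all joint laws satisfy Assumption~\ref{asp:1}, and
\[
C_{F,G}=12\max\bigl\{2,\,-\log\bigl(1-(1-\eps)\TV(F,G)\bigr)\bigr\}.
\]
This factor is bounded unless $\TV(F,G)$ is close to one and $\eps$ is close to zero.

\begin{lemma}\label{lem:count}
Let $\ell\ge1$ be an integer and $p_\ell=\frac12\exp\{-C_{F,G}\,\ell\,D_{2\beps}(F,G)\}$.

(a) If $\ell\le n/2$, there are a law $\PP_0$ with no change and a law $\PP_1$ with one change, from $F$ to $G$ at $n-\ell$, such that every estimator $\widehat K$ satisfies
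\[
\PP_0(\widehat K\ne0)+\PP_1(\widehat K\ne1)\ge p_\ell .
\]
The clean law under $\PP_0$ has finite variance if $F$ and $G$ do. If $\TV(F,G)\le2\beps$, one can take $\PP_0=\PP_1$, with clean law $(F+G)/2$ under $\PP_0$. This last claim needs no condition on the likelihood ratio.

(b) If $1\le\eta<n-\ell$, there are a law $\PP_1$ with one change, from $F$ to $G$ at $\eta$, and a law $\PP_0$ such that every data-dependent family $\cS$ of integer intervals satisfies
\[
\PP_0(\text{some }S\in\cS\text{ contains no change point})+\PP_1(\text{no }S\in\cS\text{ has }\eta\in S,\ |S|\le\ell)\ge p_\ell .
\]
\end{lemma}

If $F$, $G$ and the number of changes are revealed, the adversary loses one of its two moves, and the relevant value becomes $r=\beps$.

\begin{lemma}\label{lem:loc}
Let $\ell\ge1$ and $1\le\eta<n-\ell$. There are laws $\PP_1$ and $\PP_0$, each with one change from $F$ to $G$, at $\eta$ and $\eta+\ell$ respectively, such that every estimator $\widehat\eta$ satisfies
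\[
\PP_1(|\widehat\eta-\eta|\ge\ell/2)+\PP_0(|\widehat\eta-\eta-\ell|\ge\ell/2)\ge\tfrac12\exp\{-C_{F,G}\,\ell\,D_{\beps}(F,G)\}.
\]
\end{lemma}

\subsection{The cost of an unknown scale}\label{sec:cost}

Condition \eqref{eq:boundary} is the same as $t>2\beps$. Applying Lemma~\ref{lem:count}(a) to $(F^*,G^*)$ gives two regimes.

\textbf{At or below the boundary.} If $t\le2\beps$, a jump of size $\kappa$ under variance $\sigma^2$ has exactly the law of a sequence with no change and variance $\sigma^2+\kappa^2/4$. A method that does not know the scale cannot separate them. For $\eps\ge1/3$ this holds for jumps of every size.

\textbf{Above the boundary.} If $t>2\beps$ and $C_{F^*,G^*}$ is bounded, error probabilities $n^{-c}$ require spacing
\begin{equation}\label{eq:need}
L\gtrsim\frac{t}{(t-2\beps)^2}\,\log n .
\end{equation}

For small $\eps$, knowing $\sigma$ barely moves the boundary. Indeed, replace $\sigma^2$ by $\sigma^2-\kappa^2/4$ in the pair $(F^*,G^*)$. All three clean laws then have variance at most $\sigma^2$, and $t=\kappa^2/(4\sigma^2)$. So for $\eps<1/3$, counting is impossible when $\kappa/\sigma\le\sqrt{8\eps/(1-\eps)}$, even with $\sigma$ known. This agrees with \eqref{eq:boundary} up to a factor $1+O(\eps)$. The limit $\eps<1/3$, in contrast, is claimed only for unknown $\sigma$.

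\section{The Isotonic Robust Change Point Algorithm}\label{sec:alg}

\subsection{Methodology}

The isotonic robust change point algorithm (\textsc{irc}) does not estimate means. It searches for the monotone score that best separates two blocks of data, and charges each score the amount by which contamination could have helped it. For disjoint index sets $I,J$ of equal size $m$ and for $\rho\ge0$, put
\begin{equation}\label{eq:T}
\Gamma(\psi)=\sum_{i\in J}\psi(Y_i)-\sum_{i\in I}\psi(Y_i)-\sum_{i\in I\cup J}\psi(Y_i)^2,\qquad
T_\rho(I,J)=\max_\psi\,\{\Gamma(\psi)-\rho m\osc(\psi)\},
\end{equation}
where $\psi$ ranges over bounded monotone functions. By \eqref{eq:osc}, the penalty with $\rho=\eps$ covers the effect of contamination when the blocks share a clean law. The quadratic term pays for sampling noise.

The maximiser is explicit. For each direction of monotonicity, let $\widetilde\psi$ be the least squares isotonic regression on $Y_i$ of the labels $-1/2$ for $i\in I$ and $1/2$ for $i\in J$. Extend it to a right-continuous step function that jumps only at data points and takes no new values. Let $\alpha,\beta\ge0$ be the smallest numbers with
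\begin{equation}\label{eq:clip}
2\sum_{i\in I\cup J}(-\widetilde\psi(Y_i)-\alpha)_+\le\rho m,\qquad
2\sum_{i\in I\cup J}(\widetilde\psi(Y_i)-\beta)_+\le\rho m,
\end{equation}
and clip $\widetilde\psi$ to $[-\alpha,\beta]$. We write $\widehat\psi$ for the better of the two resulting functions, taking the non-decreasing one in a tie. Lemma~\ref{lem:iso} shows that it attains $T_\rho(I,J)$.

A \emph{dyadic block} is a set $\{jm+1,\dots,(j+1)m\}\subset\{1,\dots,n\}$ with $j\ge0$ an integer and $m\in\{1,2,4,\dots\}$. Algorithm~\ref{alg} first finds disjoint intervals that contain changes. It then learns a score from data outside each interval and uses it to locate the change inside. The second stage doubles the penalty, because the contamination near the change may differ from the contamination in the training blocks.

\begin{algorithm}[ht]
\caption{Isotonic robust change point detection (\textsc{irc})}\label{alg}
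\begin{algorithmic}
\State \textbf{Input:} $Y_1,\dots,Y_n$, $\eps$, $\lambda$.
\State $\cS\gets\emptyset$
\For{$m=1,2,4,\dots$ with $3m\le n$}
  \For{each triple $I,B,J$ of consecutive dyadic blocks of size $m$, from left to right}
    \State $S\gets\{\min I,\dots,\max J-1\}$
    \State add $S$ to $\cS$ if $T_\eps(I,J)>\lambda$ and $S$ meets no member of $\cS$
  \EndFor
\EndFor
\State list $\cS$ from left to right as $S_k=\{a_k,\dots,b_k\}$, $1\le k\le\widehat K$; set $b_0=0$ and $a_{\widehat K+1}=n$
\State $B_k\gets$ the leftmost longest dyadic block in $\{b_k+1,\dots,a_{k+1}\}$, for $0\le k\le\widehat K$
\For{$k=1,\dots,\widehat K$}
  \State $I,J\gets$ the first $\min\{|B_{k-1}|,|B_k|\}$ indices of $B_{k-1}$ and of $B_k$
  \State $\widehat\psi\gets$ the maximiser in $T_{2\eps}(I,J)$
  \State $\widehat\eta_k\gets$ the smallest minimiser over $j\in S_k$ of $\sum_{i=a_k+1}^{j}\widehat\psi(Y_i)$
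\EndFor
\State \textbf{Output:} $\cS$ and $\widehat\eta_1,\dots,\widehat\eta_{\widehat K}$.
\end{algorithmic}
\end{algorithm}

The output depends on the data only through their order. Sorting and pooling adjacent violators compute each statistic in $O(m\log(2m))$ operations, so the total cost is $O(n\log^2n)$.

\subsection{Theoretical guarantees}

Set $D_k=D_{2\beps}(F_{\eta_k},F_{\eta_k+1})$ and $D_k'=D_{3\beps}(F_{\eta_k},F_{\eta_k+1})$. The numerical constants below are not optimised.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asp:1} hold, let $\delta\in(0,1)$, and run Algorithm~\ref{alg} with $\lambda=76\log(4n^2/\delta)$. There is an event $\cE$ with $\PP(\cE)\ge1-\delta$ such that the following hold.

(i) On $\cE$, every member of $\cS$ contains a change point. In particular $\widehat K\le K$.

(ii) On $\cE$, every $\eta_k$ with
\begin{equation}\label{eq:snr}
L_kD_k\ge700\lambda
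\end{equation}
is the only change point in some $S\in\cS$ with $|S|\le168\lambda/D_k$. If \eqref{eq:snr} holds for all $k$, then on $\cE$,
\[
\widehat K=K\quad\text{and}\quad|\widehat\eta_k-\eta_k|\le168\lambda/D_k\quad\text{for all }k.
\]

(iii) Suppose that \eqref{eq:snr} holds for all changes. For each $k$ with $L_kD_k'\ge700\lambda$ and each $x>0$,
\[
\PP\bigl(\cE\cap\{|\widehat\eta_k-\eta_k|\ge x\}\bigr)\le450\exp(-xD_k'/2240).
\]
\end{thm}

Part (i) has no signal condition and covers the case $K=0$. The first claim of (ii) allows other changes to be undetectable. For the model of \cite{liyu}, Lemma~\ref{lem:var} turns the theorem into the following statement.

\begin{cor}\label{cor:var}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{asp:2} also hold and put $t_k=\kappa_k^2/(\kappa_k^2+4\sigma^2)$.

(a) Suppose that every $\kappa_k$ satisfies \eqref{eq:boundary} and that $L_k\ge2100\lambda\,t_k/(t_k-2\beps)^2$ for all $k$. With probability at least $1-\delta$,
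\[
\widehat K=K\quad\text{and}\quad|\widehat\eta_k-\eta_k|\le504\lambda\,t_k/(t_k-2\beps)^2\quad\text{for all }k .
\]

(b) For each $b>3$ there is a constant $C_b$ with the following property. If $t_k\ge b\beps$ and $L_kt_k\ge C_b\lambda$ for all $k$, then for each $k$ and $x\ge1$,
\[
\PP\bigl\{\widehat K=K\ \text{and}\ |\widehat\eta_k-\eta_k|\le C_b(1+\sigma^2/\kappa_k^2)\,x\bigr\}\ge1-\delta-e^{-x}.
\]
\end{cor}

Part (a) contains Theorem~1 of \cite{liyu}, up to the constants in the spacing and the error. To see this, take $C_\lambda^2\ge48$ in \eqref{eq:old}. Since $\eps<1/4$ there, we have $t_k\ge48\eps/(48\eps+4)\ge3\eps\ge9\beps/4$, and hence $t_k-2\beps\ge t_k/9$. With $\delta=n^{-c}$, both the spacing and the error in (a) are then of order $(1+\sigma^2/\kappa_k^2)\log n$. Every window allowed in \cite{liyu} is at least of this order. Thus \textsc{irc} does as well as the best window without knowing $\sigma$, $\kappa$ or $L$. It also extends the range of parameters to the exact boundary, and under (b) it removes the logarithm from the error.

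\subsection{Optimality of the \textsc{irc} algorithm}

Take $\delta=n^{-c}$, so that $\lambda\asymp\log n$, and consider pairs for which $C_{F,G}$ is bounded.

\textbf{Over the finite-variance class.} Corollary~\ref{cor:var}(a) and Section~\ref{sec:cost} show that the boundary \eqref{eq:boundary} is exact. They also show that the spacing \eqref{eq:need} is necessary and sufficient up to a constant, arbitrarily close to the boundary. Since $D_{\beps}(F^*,G^*)\le t$, Lemma~\ref{lem:loc} shows that the scale $1/t\asymp1+\sigma^2/\kappa^2$ and the exponential tail in Corollary~\ref{cor:var}(b) cannot be improved.

\textbf{For a given pair.} Fix $F$ and $G$ with a monotone likelihood ratio. By Lemma~\ref{lem:count}, the spacing in \eqref{eq:snr} and the interval length in Theorem~\ref{thm:main}(ii) are optimal up to constants. This holds even against a method designed for that pair, provided that it controls false detections. By Lemma~\ref{lem:loc}, the rate in (iii) is at least as good as that of an oracle who knows $F$ and $G$ but faces contamination odds $3\beps$ in place of $\beps$. This factor three can matter, as robust testing rates can be very sensitive to the contamination level \cite{vpj}.

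Monotonicity can be relaxed. Call a function \emph{$s$-monotone} if $\R$ splits into at most $s$ intervals on each of which it is monotone.

\begin{prop}\label{prop:s}
Fix $s\ge1$. Replace ``monotone'' by ``$s$-monotone'' in Definition~\ref{def:D}, in \eqref{eq:T} and in the likelihood ratio condition, and replace $\lambda$ by $s\lambda$. Then Lemmas~\ref{lem:count} and~\ref{lem:loc} and Theorem~\ref{thm:main} remain true, and the algorithm runs in polynomial time.
\end{prop}

The choice $s=3$ covers shifts of every Student distribution, including the Cauchy, and all pairs of Gaussian distributions.

\section{Examples}\label{sec:ex}

All the rates in this section are attained by the same algorithm, with $s=1$ and the same threshold.

\begin{prop}\label{prop:ex}
(a) If the Kolmogorov distance between $F$ and $G$ is $d$, then $D_r(F,G)\ge(d-r)_+^2$.

(b) Let $p>1$ and $q=p/(p-1)$. Suppose that $F$ and $G$ have $p$-th absolute central moments at most $\sigma_p^p$ and means $\kappa$ apart, where $0<\kappa\le\sigma_p$. Put $z=\kappa/(4\sigma_p)$. If $\eps\le z^q/12$, then $D_{3\beps}(F,G)\ge z^{\max\{q,2\}}/15$.
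\end{prop}

\textbf{Symmetric unimodal noise.} For a shift of a symmetric unimodal density, $d=\TV(F,G)$. Part (a) and Lemma~\ref{lem:count}(a) then give the exact boundary $d>2\beps$. For Gaussian noise it reads $\kappa/\sigma>2\Phi^{-1}(1/2+\beps)$, where $\Phi$ is the standard normal distribution function. As $\eps\to0$ this is asymptotic to $2\sqrt{2\pi}\,\eps$, whereas \eqref{eq:old} asks for order $\sqrt\eps$.

\textbf{Finite $p$-th moments.} Part (b) applies once $\kappa/\sigma_p\gtrsim\eps^{1-1/p}$. For $p\ge2$ this is the order found in the online problem when $p$ and $\sigma_p$ are known \cite{tang}, and our localisation rate is $(\sigma_p/\kappa)^2$. For $1<p<2$ the variance may be infinite, and the rate is $(4\sigma_p/\kappa)^{p/(p-1)}$.

\textbf{Noise with an edge.} Let $F$ be exponential with mean $\sigma$, and let $G$ be its shift by $\kappa\le\sigma$. The indicator of $[\kappa,\infty)$ gives $D_r\ge(d-r)_+^2/(2d)$ with $d=1-e^{-\kappa/\sigma}$. When $d\ge4\beps$, the localisation rate improves from $\sigma^2/\kappa^2$ to $\sigma/\kappa$.

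\section{Conclusion}

Under dynamic Huber contamination, the only model parameter that a change point method needs is a bound on $\eps$. A single rank procedure reaches the exact detection boundary and adapts to the spacing, the jump sizes and the noise distribution.

Some questions remain. In the strip $2\beps<t\le3\beps$, our worst-case localisation bound keeps a logarithm. The spacing is shown to be optimal at confidence $1-n^{-c}$, and we make no such claim at fixed confidence or for nearly singular pairs with vanishing contamination. Finally, the threshold $\lambda$ is conservative, and we have not studied its calibration numerically.

\appendix
\section*{Supplementary material}

\section{Technical details regarding the isotonic statistic}

We use two classical facts \cite[Chapters 1 and 2]{rwd}.

\textbf{(F1)} A least squares isotonic fit equals the average response on each of its level sets. Its residual vector has non-positive inner product with every vector that obeys the order constraints.

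\textbf{(F2)} Let $\Pi$ be the Euclidean projection onto $\{x\in\R^m:x_1\le\dots\le x_m\}$ and let $X$ be standard Gaussian in $\R^m$. Then $\|\Pi X\|^2$ is a mixture of $\chi^2_k$ laws, $1\le k\le m$, whose weights satisfy $\sum_kw_ky^k=y(y+1)\cdots(y+m-1)/m!$.

\begin{lemma}\label{lem:iso}
The function $\widehat\psi$ attains the maximum in \eqref{eq:T}, and $\|\widehat\psi\|_\infty\le1/2$. Moreover,
\[
\sum_{i\in I\cup J}\widehat\psi(Y_i)=0\qquad\text{and}\qquad T_\rho(I,J)\ge\rho m\|\widehat\psi\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat one direction of monotonicity. Identify functions with their vectors of values at $(Y_i)_{i\in I\cup J}$, and let $\xi_i=-1$ on $I$ and $\xi_i=1$ on $J$. By (F1), $|\widetilde\psi|\le1/2$ and the entries of $\widetilde\psi$ sum to zero. Hence either $\alpha=\beta=0$, or both are positive and both inequalities in \eqref{eq:clip} are equalities. In each case the positive and negative parts of $\widetilde\psi-\widehat\psi$ have the same sum, which is at most $\rho m/2$. So the entries of $\widehat\psi$ sum to zero. For every $\psi$ monotone in the given direction,
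\[
\langle\xi,\psi\rangle\le2\langle\widetilde\psi,\psi\rangle,\qquad
2\langle\widetilde\psi-\widehat\psi,\psi\rangle\le\rho m\osc(\psi).
\]
Both are equalities at $\psi=\widehat\psi$. For the first, $\widehat\psi$ is constant on the level sets of $\widetilde\psi$. For the second, both sides equal $\rho m(\alpha+\beta)$. Therefore
\[
\Gamma(\psi)-\rho m\osc(\psi)\le2\langle\widehat\psi,\psi\rangle-\|\psi\|^2\le\|\widehat\psi\|^2,
\]
with equality at $\widehat\psi$. Finally, suppose that $\alpha,\beta>0$. Each summand in \eqref{eq:clip} is at most $1/2$, so at least $\rho m$ entries of $\widehat\psi$ equal $\beta$ and at least $\rho m$ equal $-\alpha$. This gives the last claim.
\end{proof}

The next lemma shows that searching over all monotone scores costs only an additive logarithm, whatever the laws of the observations.

\begin{lemma}\label{lem:unif}
Let $Y_1,\dots,Y_m$ be independent, and let
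\[
Z=\sup_\omega\sum_{i=1}^m\bigl\{\omega(Y_i)-\EE\omega(Y_i)-\tfrac29\EE\omega(Y_i)^2\bigr\},
\]
where $\omega:\R\to[-1,1]$ is non-decreasing. Then $\EE\exp\{Z/(12\pi)\}\le m+1$.
\end{lemma}

\begin{proof}
Given its values at the data, the best $\omega$ is the smallest admissible extension. So $Z$ is a finite-dimensional supremum and is measurable.

Put $c=1/18$ and $\theta=1/(12\pi)$. The function $\chi=\omega+2c\omega^2$ is non-decreasing and $\chi^2\le2\omega^2$. Hence $\omega\le\chi-c\chi^2$ and $\chi+c\chi^2\le\omega+\frac29\omega^2$, so that
\[
Z\le\sup_\chi\sum_i\bigl\{(\chi-c\chi^2)(Y_i)-\EE(\chi+c\chi^2)(Y_i)\bigr\}.
\]
Let $(Y_i')$ be an independent copy of the data, and let $\zeta_i$ be independent uniform signs. Apply Jensen's inequality, exchange $Y_i$ and $Y_i'$ when $\zeta_i=-1$, and then apply the Cauchy--Schwarz inequality. This gives
\[
\EE e^{\theta Z}\le\EE\exp\Bigl(\theta\sup_\chi\sum_i\bigl[\zeta_i\{\chi(Y_i)-\chi(Y_i')\}-c\chi(Y_i)^2-c\chi(Y_i')^2\bigr]\Bigr)\le\EE e^{2\theta R},
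\]
where $R=\sup_\chi\sum_i\{\zeta_i\chi(Y_i)-c\chi(Y_i)^2\}$. Condition on the data and index them in increasing order. The signs remain independent and uniform, and
\[
R\le\sup_{x_1\le\dots\le x_m}\{\langle\zeta,x\rangle-c\|x\|^2\}=\|\Pi\zeta\|^2/(4c).
\]
Thus $2\theta R\le\frac{3}{4\pi}\|\Pi\zeta\|^2=\frac38\|\Pi(\sqrt{2/\pi}\,\zeta)\|^2$. Realise $\zeta$ as the signs of a standard Gaussian vector $X$, so that $\EE(X\mid\zeta)=\sqrt{2/\pi}\,\zeta$. The last display shows that $\|\Pi\,\cdot\|^2$ is convex. By Jensen's inequality and (F2),
\[
\EE e^{2\theta R}\le\EE\exp\bigl(\tfrac38\|\Pi X\|^2\bigr)=\sum_kw_k2^k=m+1.\qedhere
\]
\end{proof}

\section{Proofs of the results in Section \ref{sec:lower}}

From now on, for a function $\phi$ we write $u=G\phi-F\phi$ and $v=\Var_F(\phi)+\Var_G(\phi)+u$.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Note that $\kappa=2ta$ and $\sigma^2=t(1-t)a^2$. We may assume that $F$ has mean $-ta$ and $G$ has mean $ta$. Let $\phi$ be the distribution function of the density $(a-|x|)_+/a^2$. For all $x$,
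\[
1-\frac{(x-a)^2}{2a^2}\le\phi(x)\le\frac{(x+a)^2}{2a^2}.
\]
Indeed, $\phi$ equals the upper bound on $[-a,0]$ and the lower bound on $[0,a]$, the two bounds differ by $x^2/a^2$, and the case $|x|>a$ is immediate. It follows that
\[
F\phi\le\frac{\sigma^2+(1-t)^2a^2}{2a^2}=\frac{1-t}2,\qquad G\phi\ge\frac{1+t}2,
\]
so $u\ge t$. Since $\phi$ is $(1/a)$-Lipschitz, both of its variances are at most $\sigma^2/a^2\le t$, and so $v\le3u$. The map $u\mapsto(u-r)_+^2/u$ is non-decreasing, which proves the lower bound.

The means, variances, likelihood ratio and total variation distance of $(F^*,G^*)$ are found directly. For this pair every admissible $\phi$ has $u\le t$ and $v\ge u$, which proves the upper bound.
\end{proof}

Lemmas~\ref{lem:count} and~\ref{lem:loc} rest on one construction, in the spirit of the least favourable pairs of \cite{huber}.

\begin{lemma}\label{lem:pair}
Let $F,G$ be as in Lemma~\ref{lem:count}, let $j\in\{1,2\}$ and put $D=D_{j\beps}(F,G)$. There are a law $F_0\ne G$ with $F_0\le F+G$, and laws
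\[
P\in\cN(F)\cap\cN(F_0),\qquad Q\in\cN(G),\qquad Q'\in\cN(F_0),
\]
such that $1-\TV(Q^{\otimes\ell},Q'^{\otimes\ell})\ge\frac12\exp(-C_{F,G}\ell D)$ for all $\ell\ge1$. If $j=1$, then $F_0=F$.
\end{lemma}

\begin{proof}
If $D>1/12$, take $F_0=P=Q'=F$ and $Q=(1-\eps)G+\eps F$. Then
\[
1-\TV(Q^{\otimes\ell},Q'^{\otimes\ell})\ge\{1-(1-\eps)\TV(F,G)\}^\ell\ge\exp(-C_{F,G}\ell D).
\]
Now assume $D\le1/12$, and put $r=j\beps$.

\textbf{Step 1.} We find a law $\widetilde G$, with density $\widetilde g$ lying pointwise between $f$ and $g$, such that
\begin{equation}\label{eq:V}
\TV(F,\widetilde G)\le r,\qquad V:=\int\frac{(g-\widetilde g)^2}{f\vee g}\le6D.
\end{equation}
If $\TV(F,G)\le r$, take $\widetilde G=G$. Otherwise let $\nu$ have density $f\vee g$, and let $z=(g-f)/(f\vee g)\in[-1,1]$. This is an increasing function of $g/f$, so it has a monotone version. Both $z_+$ and $(-z)_+$ have $\nu$-integral $\TV(F,G)>r$. By continuity there are $\alpha,\beta\in(0,1]$ with
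\[
\int(z-\beta)_+\,d\nu=\int(-z-\alpha)_+\,d\nu=r .
\]
Let $\psi$ be $z$ clipped to $[-\alpha,\beta]$, and set $\widetilde g=f+(z-\psi)(f\vee g)$. This is a probability density between $f$ and $g$, with $\TV(F,\widetilde G)=r$ and $V=\int\psi^2d\nu>0$.

Put $o=\alpha+\beta\le2$. The two integrands above are at most one, so $\{z>\beta\}$ and $\{z<-\alpha\}$ each have $\nu$-measure at least $r$. Hence $V\ge r(\alpha^2+\beta^2)\ge ro^2/2$. Also $G\psi-F\psi=\int z\psi\,d\nu=V+ro$. For $\phi=(\psi+\alpha)/o$ we obtain
\[
u-r=V/o,\qquad o^2v\le2V+oV+ro^2\le6V .
\]
Thus $D\ge(u-r)^2/v\ge V/6$, which proves \eqref{eq:V}.

\textbf{Step 2.} Let $c=\eps-(1-\eps)\TV(F,\widetilde G)/j\ge0$. Define $P,Q,Q'$ by the probability densities
\begin{align*}
p&=(1-\eps)\{f+(\widetilde g-f)_+/j\}+cf,\\
q&=(1-\eps)\{g+(f-\widetilde g)_+/j\}+cf,\\
q'&=(1-\eps)\{\widetilde g+(f-\widetilde g)_+/j\}+cf .
\end{align*}
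Then $P\in\cN(F)$ and $Q\in\cN(G)$. If $j=1$, then $Q'=P$ and we take $F_0=F$. If $j=2$, both $p$ and $q'$ are at least $(1-\eps)(f+\widetilde g)/2$, and we take $F_0=(F+\widetilde G)/2$. This law is at most $F+G$, and it differs from $G$ because $\TV(F,F_0)\le\TV(F,G)/2$.

We have $q\ge(1-\eps)g$ and $q'\ge(1-\eps)f/2$, so $q\vee q'\ge(1-\eps)(f\vee g)/2$. Therefore
\[
1-\int\sqrt{qq'}=\frac12\int(\sqrt q-\sqrt{q'})^2\le\frac12\int\frac{(q-q')^2}{q\vee q'}\le V\le6D\le\frac12 .
\]
Le Cam's inequality \cite[Lemma 2.3]{tsybakov} says that $1-\TV$ is at least half the squared Hellinger affinity. It gives
\[
1-\TV(Q^{\otimes\ell},Q'^{\otimes\ell})\ge\tfrac12(1-6D)^{2\ell}\ge\tfrac12e^{-24\ell D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemmas~\ref{lem:count} and~\ref{lem:loc}]
With the laws from Lemma~\ref{lem:pair}, set
\[
\PP_1=P^{\otimes\eta}\otimes Q^{\otimes(n-\eta)},\qquad
\PP_0=P^{\otimes\eta}\otimes Q'^{\otimes\ell}\otimes Q^{\otimes(n-\eta-\ell)} .
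\]
Under $\PP_1$ the clean law is $F$ up to time $\eta$ and $G$ afterwards. Under $\PP_0$ it is $F_0$ up to time $\eta+\ell$ and $G$ afterwards. For every event $A$,
\[
\PP_0(A)+\PP_1(A^c)\ge1-\TV(Q^{\otimes\ell},Q'^{\otimes\ell}).
\]
For Lemma~\ref{lem:count}(a), take $j=2$, $\eta=n-\ell$ and $A=\{\widehat K=1\}$. The claim about the variance follows from $F_0\le F+G$. If $\TV(F,G)\le2\beps$, then $D=0$ and the construction has $\widetilde G=G$, $Q=Q'$ and $F_0=(F+G)/2$. Monotonicity is not used in this case.

For Lemma~\ref{lem:count}(b), take $j=2$ and let $A$ be the event that some $S\in\cS$ has $\eta\in S$ and $|S|\le\ell$. Such an interval omits $\eta+\ell$, the only change point under $\PP_0$.

For Lemma~\ref{lem:loc}, take $j=1$ and $A=\{|\widehat\eta-\eta|<\ell/2\}$.
\end{proof}

\section{Proofs of the results in Sections \ref{sec:alg} and \ref{sec:ex}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
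\textbf{Step 1: the event $\cE$.} For a dyadic block $B$, let $P_B$ be the average of the laws of $Y_i$, $i\in B$. Let $\cE$ be the event that, for every dyadic block $B$ and every monotone $\omega:\R\to[-1,1]$,
\begin{equation}\label{eq:E}
\Bigl|\sum_{i\in B}\omega(Y_i)-|B|\,P_B\omega\Bigr|\le\tfrac29|B|\,P_B\omega^2+\lambda/2 .
\end{equation}
Lemma~\ref{lem:unif} also holds for non-increasing functions, by reflection. The two one-sided bounds give \eqref{eq:E}, because the class is closed under negation. There are at most $n$ block sizes, and for each size $\sum_B(|B|+1)\le2n$. By Markov's inequality and $24\pi<76$,
\[
\PP(\cE^c)\le2\sum_B(|B|+1)e^{-\lambda/(24\pi)}\le4n^2e^{-\lambda/(24\pi)}\le\delta .
\]
Steps 2 to 4 take place on $\cE$.

\textbf{Step 2: bounds on the statistic.} Let $I,J$ be disjoint dyadic blocks of size $m$, and write $P=P_I$ and $Q=P_J$. For monotone $\psi$ with $|\psi|\le1/2$, put $W=P\psi^2+Q\psi^2$. The functions $\pm\psi-\psi^2$ are monotone and are bounded in absolute value by $3|\psi|/2$. Applying \eqref{eq:E} to them gives
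\begin{equation}\label{eq:sand}
m(Q\psi-P\psi-3W/2)-\lambda\le\Gamma(\psi)\le m(Q\psi-P\psi-W/2)+\lambda .
\end{equation}
By \eqref{eq:osc}, \eqref{eq:sand} and $\|\widehat\psi\|_\infty\le1/2$,
\begin{equation}\label{eq:null}
T_\eps(I,J)\le\lambda\qquad\text{if }P,Q\in\cN(F)\text{ for some }F.
\end{equation}
Next we claim that, for $j\in\{2,3\}$,
\begin{equation}\label{eq:power}
T_{(j-1)\eps}(I,J)\ge mD_{j\beps}(F,G)/14-\lambda\qquad\text{if }P\in\cN(F),\ Q\in\cN(G).
\end{equation}
Put $r=j\beps$. The statistic is non-negative, so we may assume that some monotone $\phi:\R\to[0,1]$ has $u>r$. Then $2\eps<(1-\eps)u$, and in particular $\eps<1/3$. For any such $\phi$, take
\[
\psi=\theta\{\phi-(F\phi+G\phi)/2\},\qquad\theta=2(u-r)/(9v)\le2/9 .
\]
Both $|\psi|$ and $\osc(\psi)$ are at most $\theta$. Hence
\begin{gather*}
Q\psi-P\psi-(j-1)\eps\osc(\psi)\ge\theta\{(1-\eps)u-j\eps\}=(1-\eps)\theta(u-r),\\
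W\le\theta^2\bigl[(1-\eps)\{\Var_F(\phi)+\Var_G(\phi)+u^2/2\}+2\eps\bigr]\le\tfrac32(1-\eps)\theta^2v .
\end{gather*}
By \eqref{eq:sand}, the statistic is at least
\[
m(1-\eps)\{\theta(u-r)-\tfrac94\theta^2v\}-\lambda=m(1-\eps)\frac{(u-r)^2}{9v}-\lambda .
\]
Since $(1-\eps)/9\ge2/27>1/14$, taking the supremum over $\phi$ proves \eqref{eq:power}.

\textbf{Step 3: parts (i) and (ii).} If $\{\min I,\dots,\max J-1\}$ contains no change point, the clean law is constant on $I\cup J$, and \eqref{eq:null} prevents the interval from being selected. The selected intervals are disjoint, so (i) follows.

Let $\eta_k$ satisfy \eqref{eq:snr}, and let $m$ be the least power of two exceeding $28\lambda/D_k$. Then $m\le56\lambda/D_k$ and $L_k\ge5m$. Consider the triple $I,B,J$ of size $m$ with $\eta_k\in B$. We have
\[
I\subset(\eta_k-2m,\eta_k],\qquad J\subset(\eta_k,\eta_k+2m),
\]
so these blocks exist and lie in the two segments adjacent to $\eta_k$. By \eqref{eq:power} with $j=2$, $T_\eps(I,J)>\lambda$. The interval of this triple is therefore selected, or it meets an interval selected earlier. In either case some $S\in\cS$ satisfies $|S|<3m\le168\lambda/D_k$ and $S\subset(\eta_k-5m,\eta_k+5m)$. By (i), $S$ contains a change point, and $\eta_k$ is the only one in that range.

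If \eqref{eq:snr} holds for all $k$, this yields $K$ distinct members of $\cS$. With (i) we get $\widehat K=K$ and $\eta_k\in S_k$. Since $\widehat\eta_k\in S_k$, part (ii) follows.

\textbf{Step 4: the learnt score works under every contamination.} Fix $k$ as in (iii), and write $F=F_{\eta_k}$, $G=F_{\eta_k+1}$ and $D'=D_k'$. Let $I\subset(\eta_{k-1},\eta_k]$ and $J\subset(\eta_k,\eta_{k+1}]$ be dyadic blocks of equal size $m\ge70\lambda/D'$. Let $\widehat\psi$ be the maximiser in $T_{2\eps}(I,J)$. We show that
\begin{equation}\label{eq:mgf}
\sup_{Q_1\in\cN(G)}Q_1e^{-\widehat\psi/16}\le e^{-D'/2240},\qquad
\sup_{P_1\in\cN(F)}P_1e^{\widehat\psi/16}\le e^{-D'/2240}.
\end{equation}
Put $\tau=T_{2\eps}(I,J)/m$, $o=\osc(\widehat\psi)$ and $W=P\widehat\psi^2+Q\widehat\psi^2$. By \eqref{eq:power} with $j=3$,
\[
\tau\ge D'/14-D'/70=4D'/70\ge4\lambda/m .
\]
The upper bound in \eqref{eq:sand} gives the first inequality below. The second follows from \eqref{eq:E} and $\sum_{I\cup J}\widehat\psi(Y_i)=0$:
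\[
Q\widehat\psi-P\widehat\psi-2\eps o\ge\tau+W/2-\lambda/m,\qquad
|Q\widehat\psi+P\widehat\psi|\le2W/9+\lambda/m .
\]
Adding and subtracting, we find
\[
\min\{Q\widehat\psi,\,-P\widehat\psi\}-\eps o\ge\gamma:=\tau/4+5W/36\ge D'/70 .
\]
Let $Q_1\in\cN(G)$. By \eqref{eq:osc}, $Q_1\widehat\psi\ge\gamma$. By \eqref{eq:osc} and Lemma~\ref{lem:iso},
\[
Q_1\widehat\psi^2\le W+\eps\|\widehat\psi\|_\infty^2\le W+\tau/2\le8\gamma .
\]
As $e^y\le1+y+y^2$ for $|y|\le1$, we get $Q_1e^{-\widehat\psi/16}\le1-\gamma/16+\gamma/32\le e^{-D'/2240}$. The same argument applies to $P_1$ and $-\widehat\psi$. This proves \eqref{eq:mgf}.

\textbf{Step 5: part (iii).} The training blocks depend on the data, but they have few possible positions. On $\cE$, part (ii) gives $|S_l|\le L_l/4$ for all $l$. Hence, for $0\le l\le K$, the set $\{b_l+1,\dots,a_{l+1}\}$ lies in the segment $(\eta_l,\eta_{l+1}]$ and has at least half of its length $N_l$. Any integer interval contains a dyadic block of at least a quarter of its length. So $|B_l|\ge N_l/8$. The segment contains at most $8+4+2+1=15$ dyadic blocks of size at least $N_l/8$. On $\cE$, the pair $(I,J)$ used for $\widehat\eta_k$ therefore belongs to a deterministic family of at most $225$ pairs. Each has size $m\ge L_k/8\ge70\lambda/D'$, so Step 4 applies to it.

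Fix one pair in this family. Its maximiser $\widehat\psi$, and the event that \eqref{eq:mgf} holds, depend only on $(Y_i)_{i\in I\cup J}$. Condition on these variables and suppose that \eqref{eq:mgf} holds. Then
\[
M_j=\exp\Bigl\{-\frac1{16}\sum_{i=\eta_k+1}^j\widehat\psi(Y_i)+\frac{(j-\eta_k)D'}{2240}\Bigr\},\qquad\eta_k\le j<\min J,
\]
is a non-negative supermartingale that starts at one. By the maximal inequality, it reaches $e^{xD'/2240}$ with conditional probability at most $e^{-xD'/2240}$.

Now suppose that $\cE$ occurs, that the algorithm uses this pair, and that $\widehat\eta_k\ge\eta_k+x$. Then \eqref{eq:mgf} holds and $\widehat\eta_k\le b_k<\min J$. Since $\eta_k\in S_k$, the definition of $\widehat\eta_k$ gives $\sum_{i=\eta_k+1}^{\widehat\eta_k}\widehat\psi(Y_i)\le0$. Thus $M_{\widehat\eta_k}\ge e^{xD'/2240}$.

If instead $\widehat\eta_k\le\eta_k-x$, then $\sum_{i=\widehat\eta_k+1}^{\eta_k}\widehat\psi(Y_i)\ge0$, and all these indices exceed $a_k\ge\max I$. The same argument applies backwards in time, with the second bound in \eqref{eq:mgf}. A union bound over the two sides and the $225$ pairs proves (iii).
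\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
Lemma~\ref{lem:var} gives $D_k\ge(t_k-2\beps)^2/(3t_k)$, so (a) follows from Theorem~\ref{thm:main}(ii). Under (b) it gives $D_k\ge D_k'\ge(1-3/b)^2t_k/3$. For large $C_b$, parts (ii) and (iii) of the theorem apply. Use (iii) at distance $2240(x+\log450)/D_k'$, and note that $1/t_k=1+4\sigma^2/\kappa_k^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:s}]
Outside Lemmas~\ref{lem:iso} and~\ref{lem:unif}, the proofs of these results use only one property of the class: it is preserved when a monotone map is applied to the values of a function. The $s$-monotone functions have this property.

To compute $T_\rho$, enumerate the splittings of the sorted distinct data values into at most $s$ runs, with a direction for each run. There are polynomially many. Fit an isotonic regression on each run, and clip the combined fit as in \eqref{eq:clip}. Fact (F1) holds for the combined fit, so the proof of Lemma~\ref{lem:iso} applies to each splitting. We keep the best one.

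In Lemma~\ref{lem:unif}, there are at most $2^s(m+1)^{s-1}$ choices of runs and directions for the sorted sample. For each choice, $R$ is bounded by a sum of independent terms, one for each run, and so $\EE e^{2\theta R}\le(m+1)^s$ for that choice. The conclusion of the lemma thus holds with $2^s(m+1)^{2s-1}$ in place of $m+1$. Since $2(n+1)^2\le4n^2$ for $n\ge3$, the sum of these bounds over all dyadic blocks is at most $(4n^2)^s$. With threshold $s\lambda$ we obtain $\PP(\cE^c)\le\delta^s\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(a) If $\phi$ is the indicator of a half-line, then $v=2G\phi-(G\phi)^2-(F\phi)^2\le1$. The supremum of $u$ over such $\phi$ is $d$.

(b) We may assume that the means of $F$ and $G$ are $-\kappa/2$ and $\kappa/2$. Put $b=\sigma_pz^{1-q}\ge\kappa$ and $a=b+\kappa/2\le3b/2$. Let $X$ have either law, with mean $\mu$. Clipping $X$ to $[-a,a]$ moves its mean by at most
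\[
\EE(|X-\mu|-b)_+\le\sigma_p^p/b^{p-1}=\kappa/4 .
\]
So $\phi(x)=\min\{1,(x+a)_+/(2a)\}$ has $u\ge\kappa/(4a)\ge2z^q/3\ge8\eps$. As $\eps\le1/4$, this gives $u-3\beps\ge u/2$. Put $y=z^{(q-1)\min\{p,2\}}$, which equals $z^q$ for $p\le2$ and $z^{2q-2}\ge z^q$ for $p\ge2$. Then
\[
\Var\phi(X)\le\EE\min\{1,|X-\mu|/(2b)\}^2\le\{\sigma_p/(2b)\}^{\min\{p,2\}}\le y/2 .
\]
The map $u\mapsto u^2/(y+u)$ is increasing, so
\[
D_{3\beps}(F,G)\ge\frac{u^2}{4(y+u)}\ge\frac{z^{2q}}{15y}=\frac{z^{\max\{q,2\}}}{15}.\qedhere
\]
\end{proof}

\end{document}
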